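# A Nearly Square Root Lower Bound on the Parallel Rounds of Loosely Coupled Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous methods for Lagrangian relaxation aim at problems in which many black box subproblems interact only loosely. We show how little this looseness guarantees in the worst case. For every $\delta\in(0,\frac12)$ and every sufficiently large connected graph on $\omega$ vertices, we construct 0/1 programs with one subproblem per vertex and $(\log\omega)^{O(1/\delta)}$ coupling constraints per edge. On these, any decomposition method needs more than $\omega^{1/2-\delta}$ consecutive rounds of evaluations to tell optimal value 0 from optimal value 1. The method may be randomized, knows the coupling in advance, and may put arbitrary questions to each subproblem, provided the answers have at most $\omega^{\log\omega}$ bits in total.

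The programs have no duality gap and a bounded set of dual optimizers, so they satisfy the assumptions of the parallel bundle method of Fischer and Helmberg. For graphs of maximum degree $\omega^{o(1)}$, such as paths and grids, the exponent $\frac12$ is best possible.

**Keywords:** Lagrangian relaxation, parallel complexity, bundle methods, lower bounds

**MSC 2020:** 90C06; 68Q17, 65Y05, 90C25

## 1. Introduction

Consider subproblems $v\in V=\{1,\dots,\omega\}$ with compact ground sets $\Omega_v\subset\mathbb R^{n_v}$, tied together by linear constraints $j\in M=\{1,\dots,m\}$,

$$(P)\qquad \max\Big\{h(x):=\sum_{v\in V}h_v(x_v)\;:\;Ax=b,\ x_v\in\Omega_v\ (v\in V)\Big\}.$$

Relaxing the constraints gives the dual problem

$$(D)\qquad \min_{y\in\mathbb R^M} f(y):=b^Ty+\sum_{v\in V}f_v(y),\qquad f_v(y):=\max_{x_v\in\Omega_v}\big[h_v(x_v)-y^TA_{\bullet,v}x_v\big].$$

Each subproblem is accessible through an oracle only. The function $f_v$ depends just on the multipliers in $J_v:=\{j:A_{j,v}\neq0\}$.

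Fischer and Helmberg [9, 10] solve $(D)$ by independent processes, each of which improves a subset of the multipliers by a bundle method. Their approach is meant for loose coupling, where each constraint involves few subproblems, so that many processes can work side by side. They prove convergence if $\operatorname{Argmin}f$ is nonempty and bounded. A natural improvement would be a guarantee that loose coupling leads to short parallel running times, at least if the subproblems are arranged as simply as along a path.

We determine how far such a guarantee can go, for this or any other method. Let each constraint couple two subproblems that are adjacent in a given connected graph, with at most $w$ constraints per edge. For large $\omega$ and $(\log\omega)^{30}\le w\le\omega$, Theorem 9 shows that more than

$$w^{-1}\,\omega^{\frac12-\frac{10\log\log\omega}{\log w}}$$

rounds of evaluations are necessary, unless the subproblems return more than $\omega^{\log\omega}$ bits. This holds for *every* connected graph. If $w$ and the maximum degree are $\omega^{o(1)}$, an interior point method needs only $\omega^{1/2+o(1)}$ rounds. If, in addition, $w$ exceeds every power of $\log\omega$, the exponent is therefore exactly $\frac12$, and a path is as hard as an expander (Theorem 13).

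The construction has four ingredients.

(a) **A long computation.** The optimal value is the result of $B^L$ consecutive look-ups in random tables. These are organized as a recursion of depth $L$ in which each call makes $B$ calls.

(b) **Claims.** A subproblem claims the results of its $B$ calls, and the constraints pass these claims to other subproblems for confirmation. In the relaxation, a false claim can be disguised by mixing it with claims about other arguments.

(c) **Separation.** To prevent this, each claim is sent to subproblems selected by the values of a polynomial whose coefficients are the caller's argument. The *same* polynomial serves all $B$ calls. A wrong argument thus meets the right one only a few times over all $B$ calls together. Up to logarithmic factors, $B$ calls then cost $B^2$ subproblems, which gives the exponent $\frac12$.

(d) **Embedding.** The resulting tree of subproblems is shallow and can be routed through any connected graph with small congestion.

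Lower bounds for parallel convex optimization go back to Nemirovski [13], who obtained about $m^{1/3}$ rounds in dimension $m$; see also [1, 6]. The closest earlier result is that of Bubeck, Jiang, Lee, Li and Sidford [3], who raised this to about $m^{1/2}$. These bounds, like those of [18], hide random directions in an oracle that depends on all variables. Applied to a single subproblem, they give only a power of $|J_v|$, which is polylogarithmic in our main case.

For sums with small known supports, Dong, Jiang, Lee, Padmanabhan and Ye [7] showed that the total number of evaluations required is nearly linear in $\sum_v|J_v|$. Their lower bound concerns this total and not the number of rounds. The more recent asynchronous bundle methods [4, 8] come with convergence guarantees. We know of no published lower bound on rounds that is polynomial in $\omega$ for known supports of polylogarithmic size.

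Several of our tools are classical. Step (a) is a form of pointer chasing, and Lemma 7 follows the round-by-round information arguments of Nisan and Wigderson [15]. The polynomials form a Reed–Solomon code [16]. Keeping diverged histories apart over time is the idea behind Schulman's tree codes [17]. The upper bound is essentially known, see [7, Section 1.2], and is included to establish sharpness.

Section 2 fixes the model. Section 3 builds and analyzes the instance on a tree. Section 4 transfers it to arbitrary graphs and draws the consequences for the parallel bundle method. Section 5 shows that the exponent is sharp.

## 2. General Setting

Logarithms are to base 2, except in the definition of $\Lambda$ in Section 5.

**Definition 1** Let $G$ be a graph on $V$. An instance has *width $w$ on $G$* if each constraint involves exactly the two ends of an edge of $G$, and each edge carries at most $w$ constraints. An instance is *normalized* if

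- $\Omega_v\subseteq\{0,1\}^{n_v}$ with $n_v\le3|J_v|+1$,
- $h$ is linear with coefficients in $\{0,\pm1\}$,
- $b=0$ and each row of $A$ has at most four nonzero entries, all $\pm1$,
- $\emptyset\ne\operatorname{Argmin}f\subseteq[-1,1]^M$.

**Definition 2** A *decomposition method* knows $A$, $b$ and $h$, but not the ground sets. In an *evaluation* it names a subproblem $v$, a length $k$ and an arbitrary map from ground sets to $\{0,1\}^k$, and it receives the image of $\Omega_v$. Evaluations are made in *rounds*. Those of one round may depend on random choices and on all answers of earlier rounds. The method has *volume* $N$ if its answers never exceed $N$ bits in total. All other computation and communication is free.

The usual oracle, with a fixed rule for ties, is an evaluation of length $n_v$. Proximal and augmented Lagrangian steps over $\operatorname{conv}\Omega_v$ are covered as well. By Carathéodory's theorem, their result can be recomputed from $n_v+1$ points of $\Omega_v$.

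Asynchronous methods also fit. Suppose that each evaluation takes one unit of time. An evaluation started during $[k-1,k)$ can only use the answers to evaluations started before time $k-1$. Hence whatever is computed by time $R$ is computed in $R$ rounds.

## 3. A Hard Instance on a Tree

Fix positive integers $s,L,B$ and a prime $q$ with

$$\ell:=(L+1)s,\qquad U:=8\ell,\qquad q\ge BU,\qquad \eta:=\frac{\ell}{q}\le\frac1{8B}.\tag{3.1}$$

Choose disjoint sets $S_1,\dots,S_B\subseteq\mathbb F_q$ of size $U$. For a bit string $a$, let $P_a$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $a$. For distinct strings $a,a'$ of the same length, at most $\ell$,

$$|\{g\in\mathbb F_q:P_a(g)=P_{a'}(g)\}|<\ell.\tag{3.2}$$

### 3.1. A Recursive Computation

The elements of $\Sigma:=\{0,1\}^s$ are called *pointers*. A *date of depth $k$* is a word $\tau\in\{1,\dots,B\}^k$, where $0\le k\le L$. For each date $\tau$ of depth $L$ let

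$$T_\tau:\Sigma^{L+1}\to\{0,1\}$$

be a *table*. All table entries are independent fair bits.

For each date $\tau$ of depth $k$ we define a function $F_\tau:\Sigma^{k+1}\to\Sigma$. Given an argument $a$, let $\pi_0$ be its last pointer.

- If $k=L$, then $F_\tau(a)$ is obtained from $\pi_0$ by deleting the first bit and appending $T_\tau(a)$.
- If $k<L$, put $\pi_j:=F_{\tau j}(a,\pi_{j-1})$ for $j=1,\dots,B$, and $F_\tau(a):=\pi_B$.

The computation of $F_\emptyset(0^s)$ calls each $F_\tau$ exactly once. Let $a_\tau$ denote the argument of this call. We number the $D:=B^L$ dates of depth $L$ lexicographically by $t=1,\dots,D$ and put $\beta_t:=T_t(a_t)$.

**Observation 3** *The argument $a_t$ is a function of $\beta_1,\dots,\beta_{t-1}$. For $t>s$ its last pointer is $\beta_{t-s}\cdots\beta_{t-1}$. The last bit of $F_\emptyset(0^s)$ is $\beta_D$.*

**Proof.** By induction along the computation, each pointer that is appended to an argument or returned after exactly $i$ look-ups consists of the last $s$ bits of $0^s\beta_1\cdots\beta_i$. □

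### 3.2. The Subproblems

The claim that argument $a$ yields result $\pi$ is encoded by a vector $z(a,\pi)\in\{0,1\}^{\mathbb F_q^3}$. Its ones are at the $q$ positions

$$(g,P_a(g),P_\pi(g)),\qquad g\in\mathbb F_q.$$

The subproblems are called *modules* and form a rooted tree of depth $L$. The root has the empty date. A module with date $\tau$ of depth less than $L$ has one child for each pair

$$(g,c)\in(S_1\cup\dots\cup S_B)\times\mathbb F_q.$$

This child has date $\tau j$ if $g\in S_j$. Each module has at most $q^2$ children, so there are at most $2q^{2L}$ modules.

The variables of a module are one *out-port* for each child and, except at the root, one *in-port*. Each port is a vector in $\{0,1\}^{\mathbb F_q^3}$. Each edge of the tree, called a *link*, carries the $q^3$ constraints

$$\text{out-port of the parent}-\text{in-port of the child}=0.\tag{3.3}$$

The ground sets are as follows.

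- **Leaf with date $\tau$.** The in-port is $0$, or $z(a,F_\tau(a))$ for some $a\in\Sigma^{L+1}$.
- **Inner module of depth $k\geq 1$.** Either all ports are $0$, or they are given by a *plan* $(a;\pi_1,\dots,\pi_B)\in\Sigma^{k+1}\times\Sigma^B$. Let $\pi_0$ be the last pointer of $a$. The in-port is $z(a,\pi_B)$. For each $j$ and each $g\in S_j$, the out-port to child $(g,P_a(g))$ is $z((a,\pi_{j-1}),\pi_j)$. All other out-ports are $0$.
- **Root.** It must choose a plan with $a=0^s$, which determines its out-ports in the same way. In place of an in-port it has one variable, equal to the last bit of $\pi_B$.

The objective is this last variable of the root. Only the ground sets of the leaves depend on the tables, and each depends on a single table.

### 3.3. Exactness of the Relaxation

Call the root *active*. If a module with date $\tau$ is active, call its children $(g,P_{a_\tau}(g))$ active. All other modules are inactive. The *true plan* for a date $\tau$ of depth less than $L$ has $a=a_\tau$ and $\pi_j=F_{\tau j}(a_{\tau j})$ for all $j$.

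The optimal multipliers will be multiples of the following vectors $\psi_\tau\in\mathbb R^{\mathbb F_q^3}$. With $a=a_\tau$ and $\pi=F_\tau(a_\tau)$, put

$$\psi_\tau(g,c,c'):=\frac1q\begin{cases}0,&c=P_a(g),\ c'=P_\pi(g),\\ 1,&c=P_a(g),\ c'\ne P_\pi(g),\\ -2\eta,&c\neq P_a(g).\end{cases}$$

**Observation 4** *Let $\tau$ have depth $k$, and let $a'\in\Sigma^{k+1}$ and $\pi'\in\Sigma$. The number $\psi_\tau^Tz(a',\pi')$*

*(i) is $0$ if $a'=a_\tau$ and $\pi'=F_\tau(a_\tau)$,*

*(ii) lies in $[1-\eta,1]$ if $a'=a_\tau$ and $\pi'\ne F_\tau(a_\tau)$,*

*(iii) lies in $[-2\eta,-\eta/2]$ if $a'\ne a_\tau$.*

**Proof.** Item (i) is immediate, and (ii) follows from (3.2). In (iii), the polynomials $P_{a'}$ and $P_{a_\tau}$ agree on at most a fraction $\eta$ of $\mathbb F_q$. So the number lies between $-2\eta$ and $\eta-2\eta(1-\eta)$. The latter is at most $-\eta/2$ because $\eta\le\frac18$. □

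**Observation 5** *The instance has a feasible solution of value $\beta_D$.*

**Proof.** Let the root and the active inner modules choose their true plans. Let an active leaf with date $\tau$ choose $z(a_\tau,F_\tau(a_\tau))$, and let inactive modules choose $0$. As $a_{\tau j}=(a_\tau,\pi_{j-1})$ for the true plan, (3.3) holds. The value is $\beta_D$ by Observation 3. □

The central step is to show that convex combinations achieve no more.

**Lemma 6** *There is a vector $y^*$ with $\|y^*\|_\infty\le1$ and $f(y^*)=\beta_D$.*

**Proof.** Put $\mu_k:=(2/U)^k$. On the link above an active module with date $\tau$ of depth $k$, let $y^*$ equal $\mu_k\psi_\tau$. On all other links let it be $0$. Clearly $\|y^*\|_\infty\le1$.

By Observation 5 and weak duality, it suffices to show $f_v(y^*)\le\beta_D$ for the root and $f_v(y^*)\le0$ for all other modules. An inactive module sees only zero multipliers. An active leaf has the Lagrangian values $0$ and $\mu_L\psi_\tau^Tz(a,F_\tau(a))$, and the latter are nonpositive by Observation 4 (i) and (iii).

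Now consider an active module with date $\tau$ of depth $k<L$. The choice $0$, where allowed, has value $0$. A plan $(a;\pi_1,\dots,\pi_B)$ has Lagrangian value $I-\mu_{k+1}O$, where

$$O:=\sum_{j=1}^B\ \sum_{\substack{g\in S_j\\P_a(g)=P_{a_\tau}(g)}}\psi_{\tau j}^T\,z((a,\pi_{j-1}),\pi_j).$$

Here $I:=\mu_k\psi_\tau^Tz(a,\pi_B)$ if $k\ge1$, and $I$ is the last bit of $\pi_B$ if $k=0$. In both cases $I\le\mu_k$. By Observation 4, every term of $O$ is at least $-2\eta$.

*Case 1: the plan is the true plan.* Then $O=0$. Moreover, $I=\beta_D$ at the root and $I=0$ elsewhere.

*Case 2: $a=a_\tau$, but the plan is not the true plan.* Each inner sum has $U$ terms. Let $j$ be the first index at which $\pi_j$ is wrong. The terms with smaller index vanish. Since $(a,\pi_{j-1})=a_{\tau j}$, the terms with index $j$ are at least $1-\eta$. By (3.1),

$$O\ge U\big(1-\eta-2\eta(B-1)\big)\ge U/2.$$

Thus $I-\mu_{k+1}O\le\mu_k-\mu_k=0$.

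*Case 3: $a\ne a_\tau$.* Then $k\ge1$, and $I\le-\mu_k\eta/2$ by Observation 4 (iii). The sets $S_j$ are disjoint, so by (3.2) the *entire* double sum has fewer than $\ell$ terms. Therefore

$$I-\mu_{k+1}O\le-\frac{\mu_k\eta}2+\frac{2\mu_k}{U}\cdot2\eta\ell=0.\qquad\square$$

### 3.4. Analysis of the Rounds

Next we show that a round advances the computation by at most $s$ look-ups, except with small probability.

**Lemma 7** *Consider any random instance in which $A,b,h$ do not depend on the tables and each ground set is a function of at most one table. Let $Rs<D$. A decomposition method with $R$ rounds and volume $N$ outputs $\beta_D$ with probability at most*

$$\tfrac9{16}+100\,RN\big(\tfrac9{16}\big)^s.$$

**Proof.** Fix the random choices of the method. Let $Z_k$ be the sequence of answers in the first $k$ rounds. The length of each answer is determined by the earlier answers, so $Z_k$ takes at most $2^N$ values.

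Each answer restricts at most one table. Hence the tuples of tables consistent with $Z_k$ form a product set, and the tables are independent given $Z_k$. Moreover, the $t$-th factor of the product set for $Z_{k+1}$ is determined by $Z_k$ and $T_t$.

Define the set of *exposed* entries of table $t$ by

$$X_{k,t}:=\Big\{a:\ \big|\Pr[T_t(a)=1\mid Z_k]-\tfrac12\big|>\tfrac1{16}\Big\}.$$

Given the value of $Z_k$, an exposed entry has entropy at most $1-\frac{2}{256\ln2}<1-\frac1{100}$. Conditioning on $Z_k$ lowers the joint entropy of all entries by at most $N$ on average. Subadditivity of entropy therefore gives

$$\sum_{t=1}^D\mathbb E|X_{k,t}|\le100N.\tag{3.4}$$

Let $\mathcal G_k$ be the event that $a_t\notin X_{k,t}$ for all $t>ks$. The event $\mathcal G_0$ is certain. Fix $k<R$ and $t>(k+1)s$. Let $\mathcal E$ be the event that $a_i\notin X_{k,i}$ for $i=t-s,\dots,t-1$. It contains $\mathcal G_k$.

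Given $Z_k$ and $\beta_1,\dots,\beta_{i-1}$, the argument $a_i$ is fixed, and $T_i$ has the same distribution as given $Z_k$ alone. So if $a_i\notin X_{k,i}$, each value of $\beta_i$ has conditional probability at most $\frac9{16}$. By Observation 3, the equation $a_t=a$ prescribes $\beta_{t-s},\dots,\beta_{t-1}$. Hence

$$\Pr[\mathcal E,\ a_t=a\mid Z_k]\le\big(\tfrac9{16}\big)^s\qquad\text{for every }a.$$

Given $Z_k$, the event $\mathcal E$ and the argument $a_t$ depend only on $T_1,\dots,T_{t-1}$, whereas $X_{k+1,t}$ depends only on $T_t$. By conditional independence,

$$\Pr[\mathcal G_k,\ a_t\in X_{k+1,t}]\le\Pr[\mathcal E,\ a_t\in X_{k+1,t}]\le\big(\tfrac9{16}\big)^s\,\mathbb E|X_{k+1,t}|.$$

Summing over $t$ and $k$ and using (3.4), we find that $\mathcal G_R$ fails with probability at most $100RN(\frac9{16})^s$.

As $D>Rs$, the event $\mathcal G_R$ implies $a_D\notin X_{R,D}$. The output is a function of $Z_R$. Conditioning on $Z_R$ and $\beta_1,\dots,\beta_{D-1}$ shows that the event "$a_D\notin X_{R,D}$ and the output equals $\beta_D$" has probability at most $\frac9{16}$. □

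## 4. Extension to Arbitrary Coupling Graphs

### 4.1. Routing the Links

**Lemma 8** *Let $G$ be a connected graph on $\omega\ge2q^{2L}$ vertices. There is a random normalized instance of width $2Lq^5$ on $G$ that satisfies the assumption of Lemma 7 and in which both $(P)$ and $(D)$ have optimal value $\beta_D$.*

**Proof.** Number the modules in preorder, and do the same for the vertices of a rooted spanning tree of $G$. Place the $i$-th module on the $i$-th vertex. Route each link along the path in the spanning tree between the vertices holding its two ends.

For any $i$, at most $Lq^2$ links join a module numbered at most $i$ to one numbered above $i$. Indeed, the parent in such a link is module $i$ or one of its ancestors, and it is not a leaf. The vertices below an edge of the spanning tree form an interval in preorder. A link uses this edge only if exactly one of its ends lies in the interval. Hence at most $2Lq^2$ links use any edge.

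Suppose a link is routed along $v_0,\dots,v_r$, from parent to child. Let $z^0$ be its out-port and $z^r$ its in-port. For $0<i<r$, give $v_i$ a new unrestricted binary vector $z^i$. Replace (3.3) by

$$z^{i-1}-z^i+\xi^i_+-\xi^i_-=0,\qquad i=1,\dots,r.$$

Here $\xi^i_\pm$ are unrestricted binary slack vectors that belong to $v_i$ and have objective coefficients $-1$.

The ground set of a vertex is the product of the ground set of its module, if it has one, and the cubes of its new variables. A vertex without variables gets the ground set $\{0\}$. The instance has width $2Lq^5$, and each ground set depends on at most one table.

The solution of Observation 5 extends to a feasible solution with zero slack. Keeping its other variables and optimizing the slack in the Lagrangian gives

$$f(y)\ge\beta_D+\sum_{j\in M}\max\{0,|y_j|-1\}\qquad\text{for all }y.\tag{4.1}$$

Conversely, use the multipliers that Lemma 6 assigns to a link on every edge of its route. The terms of the intermediate vectors $z^i$ cancel. The slack contributes $0$, because all multipliers lie in $[-1,1]$. So $f$ attains the value $\beta_D$, and (4.1) shows that $\operatorname{Argmin}f\subseteq[-1,1]^M$. The other conditions of Definition 1 hold by construction. □

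### 4.2. The Lower Bound

**Theorem 9** *There is an absolute constant $\omega_0$ such that the following holds. Let $G$ be any connected graph on $\omega\ge\omega_0$ vertices, let $(\log\omega)^{30}\le w\le\omega$, and put*

$$R(\omega,w):=\Big\lfloor w^{-1}\,\omega^{\frac12-\frac{10\log\log\omega}{\log w}}\Big\rfloor.$$

*There is a distribution on normalized instances of width $w$ on $G$ such that*

*(i) in every instance, $(P)$ and $(D)$ have the same optimal value, which is $0$ or $1$,*

*(ii) every decomposition method with at most $R(\omega,w)$ rounds and volume $\omega^{\log\omega}$ outputs this value with probability at most $\frac35$.*

*In particular, for fixed $K\ge30$ and sufficiently large $\omega$, width $(\log\omega)^K$ forces more than $\omega^{1/2-11/K}$ rounds on every method of this volume with success probability $\frac23$.*

**Proof.** Write $\lambda:=\log\omega$ and put $s:=\lceil2\lambda^2\rceil$. By Bertrand's postulate there is a prime $q$ with $\frac12w^{1/6}\le q\le w^{1/6}$. Let $L$ be the largest integer with $2q^{2L}\le\omega$. All estimates below hold for large $\omega$, uniformly in $w$.

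We have $q\ge\lambda^5/2$ and $1\le L\le\lambda/(2\log q)=o(\lambda)$. Thus $U=8(L+1)s\le\lambda^3\le q$. The choice

$$B:=\lfloor q/U\rfloor\ge \frac{q}{2\lambda^3}$$

satisfies (3.1). Lemma 8 provides instances of width $2Lq^5\le\lambda w^{5/6}\le w$ with property (i).

Maximality of $L$ gives $q^L>\sqrt\omega/(\sqrt2\,q)$. Since $2\log q\ge\frac13\log w-2$, we also have

$$(2\lambda^3)^L\le\omega^{\frac{1+3\log\lambda}{2\log q}}\le\omega^{\frac{10\log\lambda}{\log w}}.$$

Together with $\sqrt2\,qs<w$, this yields

$$D=B^L\ge\frac{1}{\sqrt2\,q}\,\omega^{\frac12-\frac{10\log\lambda}{\log w}}>s\,R(\omega,w).$$

Lemma 7 with $N=2^{\lambda^2}$ now bounds the success probability by

$$\tfrac9{16}+100\,\omega\,2^{\lambda^2}\big(\tfrac9{16}\big)^{2\lambda^2}\le\tfrac9{16}+100\,\omega\,\big(\tfrac23\big)^{\lambda^2}\le\tfrac35.$$

For the last assertion, note that $\lambda^K=o(\omega^{1/K})$. □

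The bound carries over to approximate solutions. If $f(y)\le\min f+\frac14$, one further round evaluates $f(y)$ and reveals the optimal value. If $x\in\prod_v\operatorname{conv}\Omega_v$ satisfies $\|Ax\|_1\le\frac14$ and $h(x)\ge\min f-\frac14$, then rounding $h(x)$ reveals it, because $h(x)\le\min f+\|Ax\|_1$.

**Corollary 10** *Run the parallel bundle algorithm for loose coupling [9, Section 3.3] on the random instance of Theorem 9, with any weight $u>0$, any admissible number of processes, and termination precision $\varepsilon\le1/(300(1+u)m)$. Suppose that each evaluation takes one unit of time. Then, with probability at least $\frac45$, the algorithm has not stopped by time $R(\omega,w)$.*

**Proof.** The algorithm starts at $0$ and never increases $f$ [9, Lemma 13]. So its center satisfies $0\le f(\hat y)\le f(0)\le1$, and $\|\hat y\|_\infty\le2$ by (4.1).

On termination it holds an affine minorant $\hat f$ of $f$ with

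$$f(\hat y)-\hat f(\hat y)+\tfrac1u\|\nabla\hat f\|^2\le2\varepsilon,$$

by its stopping test and [9, Lemma 8]. Evaluating $\hat f$ at a minimizer of $f$ gives

$$f(\hat y)-\min f\le2\varepsilon+3\sqrt{2u\varepsilon m}<\tfrac12.$$

Hence rounding $f(\hat y)$ yields the optimal value.

The algorithm runs at most one evaluation of each subproblem at a time, so its volume up to time $R(\omega,w)$ is polynomial in $\omega$. Suppose it stops by then with probability $p$. If we toss a coin whenever it does not, we obtain a method with success probability $(1+p)/2$. Theorem 9 gives $p\le\frac15$. □

**Remark 11** On these instances parallel evaluation is almost useless. Put multiplier $1$ on the positions $(g,P_a(g),c')$ of the in-port of a leaf with date $t$, and $0$ on the others. The usual oracle then returns the in-port $z(a,F_t(a))$, which reveals $T_t(a)$. A sequential method tailored to the family therefore needs only $D$ evaluations. By Lemma 7, any method of volume $\omega^{\log\omega}$ and success probability $\frac23$ needs at least $D/s$ rounds. The gain from parallel evaluation is thus at most a factor $s=O(\log^2\omega)$.

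## 5. Sharpness of the Exponent

For the upper bound we follow a central path and estimate the derivatives of the barrier for all subproblems at once. We use two published results.

Let $\mathcal K\subset\mathbb R^\nu$ be a convex body, and put $\Lambda(\theta):=\ln\int_{\mathcal K}\exp(\theta^Tx)\,dx$. The gradient $\bar x=\bar x(\theta)$ and the Hessian $C=C(\theta)$ of $\Lambda$ are the mean and the covariance of the density proportional to $\exp(\theta^Tx)$ on $\mathcal K$. The function $\Lambda$ is self-concordant, and its conjugate is a $\nu$-self-concordant barrier [2, 5]. By the standard theory [14], this implies

$$\|\theta\|_C\le\sqrt\nu,\qquad\max_{x\in\mathcal K}\theta^T(x-\bar x)\le\nu,\qquad\{x:\|x-\bar x\|_{C^{-1}}<1\}\subset\mathcal K.\tag{5.1}$$

It also implies, for $\varrho:=\|p\|_C\le\frac12$,

$$\|\bar x(\theta+p)-\bar x-Cp\|_{C^{-1}}\le2\varrho^2,\qquad C(\theta+p)\succeq\tfrac14C.\tag{5.2}$$

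Secondly, suppose $\mathcal K$ lies between known balls of radii $1$ and $H$. Then the above density can be sampled to within total variation distance $\zeta$, using a number of membership tests polynomial in $\nu$ and $\log(H(2+\|\theta\|)/\zeta)$ [11, 12].

**Lemma 12** *Suppose that $b=0$, that $|J_v|\le d$ for all $v$, that each $f_v$ is $\Gamma$-Lipschitz in the maximum norm with $\Gamma\ge1$, and that $f$ has a minimizer in $[-1,1]^M$. Let $0<\varepsilon\le1$ and $Q:=d+\log(2\omega\Gamma/\varepsilon)$. With probability at least $\frac23$, an $\varepsilon$-minimizer of $f$ can be found in $\sqrt\omega\,Q^{O(1)}$ rounds from $(\omega Q)^{O(1)}$ values of the functions $f_v$.*

**Proof.** Subtract constants so that $f_v(0)=0$. Let $\kappa>0$ be a small absolute constant. The constants in $O(\kappa)$ and $O(\kappa^2)$ below do not depend on $\kappa$. Put

$$\mathcal K:=\prod_{v\in V}\{(y^v,r_v):\ y^v\in[-1,1]^{J_v},\ f_v(y^v)\le r_v\le H\}.$$

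Its dimension is $\nu\le\omega(d+1)$, and we take $H:=\Gamma\nu/\kappa^2$. Let $\mathcal L$ be the subspace on which all copies of each multiplier agree, and define $e$ by $e^Tx=\sum_vr_v$. We have to minimize $e^Tx$ over $\mathcal K\cap\mathcal L$.

We maintain a number $\alpha>0$ and a vector $\theta\in-\alpha e+\mathcal L^\perp$ such that

$$\chi(\theta):=\min_{x\in\mathcal L}\|x-\bar x\|_{C^{-1}}\le\kappa.$$

*Start.* For $\theta=0$, the density of each $y^v$ is uniform up to a factor $1+O(\Gamma/H)$. So its mean has entries $O(\Gamma/H)$, and its covariance is at least $\frac16$ times the identity. As $\mathcal L$ does not restrict the $r_v$, we get $\chi(0)=O(\kappa^2)$. For $\alpha=\kappa^2/(H\nu)$ we have $\|\alpha e\|_{C(0)}=O(\kappa^2)$. By (5.2), $\theta=-\alpha e$ is a valid start.

*Step.* Suppose we have estimates $\hat x,\hat C$ with

$$\|\hat x-\bar x\|_{C^{-1}}\le\kappa^2,\qquad(1-\kappa)C\preceq\hat C\preceq(1+\kappa)C.\tag{5.3}$$

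Put $\gamma:=\kappa/\sqrt\nu$. Choose $p'\in\mathcal L^\perp$ so that $p:=\gamma\theta+p'$ satisfies $\hat x+\hat Cp\in\mathcal L$. If $x\in\mathcal L$ attains $\chi(\theta)$, then $p'^T(\hat x-x+\hat Cp)=0$. With (5.1), this gives

$$\|p'\|_{\hat C}\le\|\hat x-x\|_{\hat C^{-1}}+\gamma\|\theta\|_{\hat C}=O(\kappa).$$

So $\|p\|_C=O(\kappa)$, and (5.2) and (5.3) yield $\chi(\theta+p)=O(\kappa^2)\le\kappa$. Replace $\theta$ by $\theta+p$ and $\alpha$ by $(1+\gamma)\alpha$.

*Stop.* Let $x'$ be the point of $\mathcal L$ nearest to $\hat x$ in the norm $\|\cdot\|_{\hat C^{-1}}$. Then $\|x'-\bar x\|_{C^{-1}}=O(\kappa)<1$. By (5.1), $x'\in\mathcal K$ and

$$\theta^T(x-x')\le2\nu\qquad\text{for all }x\in\mathcal K.\tag{5.4}$$

For $x\in\mathcal K\cap\mathcal L$ this reads $e^Tx'\le e^Tx+2\nu/\alpha$. We stop when $\alpha\ge2\nu/\varepsilon$, which happens after $O(\sqrt\nu\,Q)$ steps.

*Estimates.* The $r_v$-coordinates of $\theta$ equal $-\alpha$, and $\theta^Tx'=-\alpha e^Tx'$. Apply (5.4) to the point with all $r_v=H$ whose other coordinates are the signs of those of $\theta$. This shows $\|\theta\|_1=O(\nu+\alpha\omega H)$ throughout.

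The distribution is a product over $v$. Each factor can therefore be sampled in $Q^{O(1)}$ rounds, with one value of $f_v$ per membership test. Log-concave distributions have bounded standardized fourth moments. By Chebyshev's inequality, $(\omega Q)^{O(1)}$ independent samples per factor give (5.3) in all steps with probability at least $\frac56$. The samples of one step are drawn in parallel. Choosing $\zeta=(\omega Q)^{-O(1)}$ makes the total sampling error at most $\frac16$. □

**Theorem 13** *Let $G$ range over connected graphs on $\omega\to\infty$ vertices with maximum degree $\omega^{o(1)}$. Let $R^*(G,w)$ be the least number of rounds in which a decomposition method of volume $\omega^{\log\omega}$ can determine $\min f$ to within $\frac14$, with probability at least $\frac23$, on every normalized instance of width $w$ on $G$.*

*(i) If $w=(\log\omega)^K$ with fixed $K\ge30$, then for large $\omega$*

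$$\omega^{1/2-11/K}\le R^*(G,w)\le\omega^{1/2+o(1)}.$$

*(ii) If $w=\omega^{o(1)}$ and $\log w/\log\log\omega\to\infty$, then*

$$R^*(G,w)=\omega^{1/2\pm o(1)}.$$

**Proof.** The lower bounds follow from Theorem 9. For the upper bounds, apply Lemma 12 with $\varepsilon=\frac14$, with $d$ equal to $w$ times the maximum degree, and with $\Gamma=4d$. Then evaluate $f$ at the point found. Here $Q=\omega^{o(1)}$, and each answer of the usual oracle has at most $3d+1$ bits. So the volume is polynomial in $\omega$. □

We do not know whether the loss of order $1/K$ in (i) is necessary.
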